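# The Limits of the Normalization Trick in Private Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Neel, Roth, Vietri and Wu extend objective perturbation to non-convex Lipschitz losses over a $\tau$-separated subset of a $d$-dimensional ball of radius $D$. They lift the parameters to a sphere, so their perturbation has $d+1$ random coefficients, and their error carries a factor $D/\tau$. We determine how far this factor can be reduced with $k$ coefficients, allowing any features, any regularizer and any noise distribution. For fixed $d$, large datasets, and pure or nearly pure differential privacy, the optimal factor has order $(D/\tau)^{2d/(k-1)-1}$ when $d<k\le 2d$. It has order exactly $\log^2(D/\tau)$ when $k=2d+1$, and it is constant when $k\ge 2d+2$. The lower bounds follow from a converse to their normalization trick that holds over every finite metric space: any private and accurate perturbation yields a re-encoding of the parameters under which normalization does nearly as well.

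## 1 Introduction

Suppose we want to privately minimize an average of $n$ non-convex, $G$-Lipschitz losses over a finite set $\mathcal W$, using one call to a non-private solver. Objective perturbation adds a random function to the objective and releases the solver's answer. If each point of $\mathcal W$ receives its own random coefficient, this can reproduce the exponential mechanism [MT07], but the objective then has $|\mathcal W|$ new terms. The appeal of the method is that a few coefficients may be enough.

Neel, Roth, Vietri and Wu [NRVW19] use $d+1$ coefficients when $\mathcal W$ is a $\tau$-separated subset of the ball of radius $D$ in $\mathbb R^d$. Their algorithm, OPDisc, appends one coordinate to place the parameters on a sphere, and then adds a random linear function. They call this the *normalization trick*. Its error scales as $\frac{GD}{\epsilon n}\cdot\frac D\tau$, whereas the exponential mechanism depends only logarithmically on $D/\tau$. Could better features or better noise remove the last factor? If more coordinates are needed, what is each one worth?

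We answer both questions for all perturbations of the form $z(w)+\langle\eta,\phi(w)\rangle$ with random $\eta\in\mathbb R^k$. Let $\mathcal W$ be a maximal $\tau$-separated set, and fix $d$, $k$ and a small failure probability. For large $n$, the optimal error under $\epsilon$-differential privacy is $\frac{GD}{\epsilon n}$ times the following factor (Theorem 11).

| Number of coefficients | Optimal factor |
|---|---|
| $k=d+1$ | $\Theta(D/\tau)$ |
| $d+1\le k\le 2d$ | $\Theta\big((D/\tau)^{2d/(k-1)-1}\big)$ |
| $k=2d+1$ | $\Theta\big(\log^2(D/\tau)\big)$ |
| $k\ge 2d+2$ | $\Theta(1)$ |

So no choice of $d+1$ features improves the dependence on $\tau$ in OPDisc, and removing it takes exactly $2d+2$. When $d$ grows with $k/d$ bounded away from $2$, our bounds match up to constants independent of $d$, for failure probabilities exponentially small in $k$.

The main step is a converse to the normalization trick (Theorem 5). Normalization works when squared distances between features dominate the amount by which one loss can distinguish two parameters. We recover features with this property from an arbitrary private and accurate perturbation. This reduces the problem to a question about embeddings, which we settle by applying the isoperimetric inequality at every scale.

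These results require $\delta$ to be zero or very small. For all $\delta\le\epsilon/100$, we show that the exponent improves by at most the value of one coordinate (Theorem 12). We also show that the factor $\sqrt d$ stated for OPDisc must be $d$.

All our lower bounds concern errors below a constant times $G\tau$, the resolution of the domain. The resource we count is the number of coefficients. We make no claim about a solver's running time on our features.

### 1.1 Related work

Objective perturbation was developed for convex problems [CMS11, KST12]. Neel, Roth and Wu [NRW19] perturb non-convex objectives with random weights on a separator set. They also prove a computational barrier for perturbed minimizers, for a specially constructed class of functions. Perturbations with few shared coefficients appear in online learning as well [DHL+17]. The known lower bounds for selection [BU17, SU17] and for non-convex Lipschitz losses [GTU22, GLOT23] apply to all private algorithms, so they do not detect the cost of a small $k$. We know of no earlier lower bound that does. The privacy proof of Theorem 1 is the shift argument of [NRVW19] with the noise of [CMS11]. The proof of Theorem 12 ends with a tracing argument in the style of [BU17].

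Our encoding follows Keleti, Máthé and Zindulka [KMZ14], who map metric spaces onto cubes by combining large ultrametric subsets [MN13] with a space-filling curve. We make this quantitative using random partitions [CCG+98] whose padding varies with the scale. The converse uses Minty's parametrization of monotone sets [Min62], together with a displacement along normal vectors known from polytope approximation [BI75, NNR20]. That some loss is unavoidable at $k=2d+1$ resembles Sard's theorem [Bat93]. Related questions arise for snowflake embeddings [NR26] and analog codes [TK12]. To our knowledge the exact $\log^2$ rate is new.

## 2 Preliminaries

We define the losses, the class of algorithms, and the geometric quantity that governs their error. Norms are Euclidean, $B^m$ is the unit ball of $\mathbb R^m$, and $0<\epsilon\le1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

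Let $(\mathcal W,\rho)$ be a metric space with $N\ge2$ points, any two at distance at least $\gamma$. A *loss* is any function $l$ with $|l(u)-l(v)|\le\rho(u,v)$. A dataset $\mathcal D$ is a list of $n$ losses, and $L(\mathcal D,w)=\sum_{l\in\mathcal D}l(w)$.

**Definition 2.1.** An algorithm is an *$(\alpha,\beta)$-minimizer* if on every $\mathcal D$, with probability at least $1-\beta$, its output $\hat w$ satisfies $L(\mathcal D,\hat w)\le\min_wL(\mathcal D,w)+\alpha n$.

**Definition 2.2.** An algorithm $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* (DP) if $\Pr[\mathcal M(\mathcal D)\in S]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in S]+\delta$ for all $S$ and all $\mathcal D,\mathcal D'$ that differ in one entry.

By iteration, datasets that differ in $t$ entries satisfy
$$\Pr[\mathcal M(\mathcal D)\in S]\le e^{\epsilon t}\big(\Pr[\mathcal M(\mathcal D')\in S]+\delta/\epsilon\big).\tag{1}$$

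**Definition 2.3 (Rank).** A *rank-$k$ algorithm* is given by an offset $z:\mathcal W\to\mathbb R$, features $\phi:\mathcal W\to\mathbb R^k$, and a distribution on $\mathbb R^k$. These may depend on everything except the data. The algorithm draws $\eta$ and outputs a minimizer of
$$L(\mathcal D,w)-Z_\eta(w),\qquad\text{where } Z_\eta(w)=z(w)+\langle\eta,\phi(w)\rangle .$$
Ties may be broken by any rule. Throughout, $k\ge2$ and $m=k-1$.

**Definition 2.4 (Encoding cost).** For $U\subseteq\mathcal W$, let $\Lambda_m(U)$ be the least $\Lambda\ge0$ for which some $\psi:U\to B^m$ satisfies
$$\rho(u,v)\le\Lambda\|\psi(u)-\psi(v)\|^2\qquad\text{for all }u,v\in U.$$

**Definition 2.5 (Nets).** A *$\tau$-net* is a maximal $\tau$-separated subset of $D\cdot B^d$, with $\rho(u,v)=G\|u-v\|$ and $\gamma=G\tau$.

Maximality gives $N\ge(D/\tau)^d$. For nets we always assume that $\tau/D$ is below a small absolute constant. For $d\le m\le3d$ we write
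$$Q=\max\big\{1,(D/\tau)^{2d/m-1}\big\},\qquad H=\min\Big\{\ln\frac D\tau,\ \Big|1-\frac m{2d}\Big|^{-1}\Big\},$$
so that $H=\ln(D/\tau)$ when $m=2d$.

We use three published results.

- **Fact A** [MP00]. If a convex body $T\subset\mathbb R^j$ has centroid $0$, then $\mathrm{vol}(T\cap-T)\ge2^{-j}\mathrm{vol}(T)$.
- **Fact B** [Mil86]. For each symmetric convex body $K\subset\mathbb R^k$ there is a centered ellipsoid $\mathcal E$ such that $C^k$ translates of $\mathcal E$ cover $K$, and $C^k$ translates of the polar $\mathcal E^\circ$ cover $K^\circ$.
- **Fact C** [AHA98]. Given distinct $x_1,\dots,x_p\in\mathbb R^m$ and a ball $\Omega$, there are reals $h_1,\dots,h_p$ for which the $p$ cells $\{\xi\in\Omega:i\in\arg\max_j(\langle\xi,x_j\rangle-h_j)\}$ have equal volume.

## 3 Objective perturbation with $k$ coefficients

In this section we prove the upper bounds. The algorithm re-encodes the parameters and then normalizes them with the map $\pi(x)=(x,\sqrt{1-\|x\|^2})$ of [NRVW19]. This map sends $B^m$ to the unit sphere of $\mathbb R^k$ and does not decrease distances.

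> **Algorithm 1: Encoded Objective Perturbation**
>
> **Input:** a dataset $\mathcal D$, and a map $\psi$ attaining $\Lambda=\Lambda_m(\mathcal W)$.
>
> 1. Set $\phi=\pi\circ\psi$.
> 2. Draw $\eta\in\mathbb R^k$ with density proportional to $\exp(-\epsilon\|\eta\|/(4\Lambda))$.
>
> **Output:** $\arg\min_w L(\mathcal D,w)-\langle\eta,\phi(w)\rangle$.

**Theorem 1.** *Algorithm 1 is $(\epsilon,0)$-DP. For every $\beta$ it is an $(\alpha,\beta)$-minimizer with*
$$\alpha=\frac{16\,\Lambda_m(\mathcal W)\,(k+\ln(1/\beta))}{\epsilon n}.$$

*Proof.* Since $\phi$ is injective, ties have probability zero. Suppose $u$ is the unique minimizer for $\mathcal D$ and $\eta$. Replacing one loss reduces the lead of $u$ over any $v$ by at most $2\rho(u,v)$. Adding $4\Lambda\phi(u)$ to $\eta$ increases that lead by
$$4\Lambda\langle\phi(u),\phi(u)-\phi(v)\rangle=2\Lambda\|\phi(u)-\phi(v)\|^2\ge2\rho(u,v).$$
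So this translation maps the noise vectors that yield $u$ on $\mathcal D$ into those that yield $u$ on the neighboring dataset. It changes the density by a factor of at most $e^\epsilon$, which proves privacy.

The error is at most $2\|\eta\|/n$. The variable $X=\epsilon\|\eta\|/(4\Lambda)$ has the Gamma distribution with shape $k$, so $\mathbb E e^{X/2}=2^k$. By Markov's inequality, $X\le2(k+\ln(1/\beta))$ with probability at least $1-\beta$. ∎

**Encoding a net.** We list the net so that points close in the list are close in $\mathbb R^d$. We then list points of $\mathbb R^m$ so that points far apart in the list are far apart in space, and we match the two lists. Both lemmas are proved in Appendix A.

**Lemma 2.** *If $\mathcal W\subset B^d$ is $\tau$-separated and $\tau\le1$, there is an injection $\iota:\mathcal W\to\{1,\dots,M\}$ with $M\le(36/\tau)^d$ and $\|u-v\|\le4\tau|\iota(u)-\iota(v)|^{1/d}$.*

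**Lemma 3.** *Let $R=6M^{1/m}$ and $J=\lfloor\log_2R\rfloor$, and let $\theta_0,\dots,\theta_J>0$ sum to $1/4$. There are points $x_1,\dots,x_M\in R\cdot B^m$ such that for all $a\ne b$, some $j\in\{0,\dots,J\}$ satisfies*
$$\|x_a-x_b\|\ge\theta_j2^j\qquad\text{and}\qquad|a-b|\le2^{(j+2)m}.$$

**Theorem 4.** *For a $\tau$-net and $d\le m\le3d$, we have $\Lambda_m(\mathcal W)\le C\,GD\,QH^2$.*

*Proof.* Rescale so that $G=D=1$. Put $\kappa=\frac m{2d}-1$, $\Sigma=\sum_{j=0}^J2^{\kappa j}$ and $\theta_j=2^{\kappa j}/(4\Sigma)$. Let $\psi(u)=x_{\iota(u)}/R$. For $u\ne v$, the two lemmas give a $j$ with
$$\|u-v\|\le256\,\tau\,2^{jm/d},\qquad\|\psi(u)-\psi(v)\|^2\ge\frac{2^{jm/d}}{16\Sigma^2R^2}.$$
Hence $\Lambda_m(\mathcal W)\le C\tau R^2\Sigma^2$.

We have $R\le C\tau^{-d/m}$, and the geometric series satisfies $\Sigma\le CH\max\{1,R^\kappa\}$. The theorem follows because $\tau R^2\le C\tau^{1-2d/m}$ and $\tau R^{2+2\kappa}=\tau R^{m/d}\le C$. ∎

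### 3.1 Comparing Algorithm 1 and OPDisc

For $k=d+1$ and constant $\beta$, our error is $O(dGD^2/(\tau\epsilon n))$. The bound stated in [NRVW19] has $\sqrt{d\ln(1/\delta)}$ in place of $d$. It uses Gaussian noise of scale $\sigma=7GD^2\sqrt{\ln(1/\delta)}/(\tau\epsilon)$, which is too small for privacy in high dimension.

To see this, fix $\epsilon$ and $\delta\in(0,1)$, and let $\mathcal W=\{\pm1\}^d$. Then $\tau=2$, $D=\sqrt d$, and all $0/1$ losses are $\frac12$-Lipschitz. So $\sigma=\Theta(d)$, and the perturbation is $\langle\eta,w\rangle/\sqrt d$. Let the only nonzero loss be the indicator of odd parity in one dataset, and of even parity in its neighbor.

Each event $|\eta_i|<\sqrt d/2$ has probability $\Theta(d^{-1/2})$, so one of them occurs with probability tending to $1$. Flipping that coordinate of $\mathrm{sign}(\eta)$ costs less than $1$, so the minimizer then has loss $0$. Thus the parity of the output identifies the dataset with probability tending to $1$.

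The gap in the argument for Theorem 1 of [NRVW19] is that the exceptional set in their Lemma 3 depends on the output, but its probability is charged only once. A similar issue in the convex case is discussed in [RKW23]. The normalization trick itself is unaffected.

## 4 A converse to the normalization trick

We now show that every good rank-$k$ algorithm yields a good encoding. We assume that
$$\beta\le c/k^2,\qquad n\ge\ln(1/\beta)/\epsilon,\qquad\delta\le\min\{n^{-k},\ \epsilon\beta/N\}.\tag{2}$$

**Theorem 5.** *Assume (2). Suppose that a rank-$k$ algorithm over $(\mathcal W,\rho)$ is $(\epsilon,\delta)$-DP and is an $(\alpha,\beta)$-minimizer with $\alpha\le\gamma/100$. Put $\Lambda=8\epsilon\alpha n/\ln(1/\beta)$. Then:*

1. *Every nonempty $V\subseteq\mathcal W$ has a subset $U$ with $|U|\ge C^{-k}|V|$ and $\Lambda_m(U)\le\Lambda$.*
2. *$\Lambda_m(\mathcal W)\le C(\ln2N)^{2/m}\Lambda$.*

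In particular, suppose also that $\beta\le e^{-k}$ and $k\ge\ln\ln2N$. Then Algorithm 1 has error $O(\alpha)$. In this range it is optimal among rank-$k$ algorithms up to an absolute constant, over every finite metric space.

The proof has three steps.

- Accuracy gives coordinates in which most of the noise, and many of the features, lie in a few balls.
- On a dataset that spreads the output over many parameters, privacy forces many of them to win by a large margin at some typical noise vector.
- Adding that noise vector to the parameter's feature vector gives a well separated encoding in $\mathbb R^k$. Privacy also puts the features in convex position, which lets us remove one dimension.

**Setup.** Rescale so that $\gamma=1$. In the next four lemmas, the algorithm is an $(A/n,\beta)$-minimizer with $1\le A\le n/100$ and $\beta\le c/k$.

Every function into $[0,1]$ is a loss, so any $\ell:\mathcal W\to[0,6A]$ is a sum of $\lfloor n/2\rfloor$ losses. We describe a dataset as such an $\ell$ plus at most $n/2$ further losses. Unused entries are zero.

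Call $u$ *competitive* at $\eta$ if $Z_\eta(u)\ge\max_wZ_\eta(w)-2A$. The set of such $\eta$ is closed and convex. On the dataset $2A\cdot\mathbf 1[w\ne u]$, the only acceptable output is $u$, and it can be output only when it is competitive. Therefore
$$\Pr[u\text{ is competitive at }\eta]\ge1-\beta\qquad\text{for every }u.\tag{3}$$

The first three lemmas are proved in Appendix B.

**Lemma 6 (Convex position).** *If the algorithm is $(\epsilon,n^{-k})$-DP, then no $\phi(u)$ lies in the convex hull of $\{\phi(v):v\ne u\}$.*

The algorithm is unchanged if we translate $\phi$. It is also unchanged if we apply an invertible linear map to $\eta$ and its inverse transpose to $\phi$. We call these operations changes of coordinates.

**Lemma 7 (Coordinates).** *For each nonempty $V\subseteq\mathcal W$ there are a set $V'\subseteq V$ with $|V'|\ge C^{-k}|V|$, and a compact set $E$ with $\Pr[\eta\notin E]\le5(k+1)\beta$, such that after a change of coordinates:*

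- *$\|\phi(u)\|\le1$ for all $u\in V'$;*
- *$E$ is covered by $C^k$ balls of radius $A$.*

**Lemma 8 (A balanced dataset).** *For each nonempty $V'\subseteq\mathcal W$ there are a function $\ell:\mathcal W\to[0,4A]$, a set $V''\subseteq V'$, and a random parameter $w^*$ jointly distributed with $\eta$, with the following properties. Writing $f_\eta=Z_\eta-\ell$:*

- *$f_\eta(w^*)\ge\max_wf_\eta(w)-1/2$ always;*
- *$\Pr[w^*\in V'']\ge1-\beta$;*
- *$\Pr[w^*=u]\le2/|V'|$ for all $u\in V''$.*

**Lemma 9.** *In the setting of Lemma 7 there is a Borel map $y$ from $E\times V'$ into a union of $C^k$ balls of radius $2$ in $\mathbb R^k$ such that*
$$\langle\eta-\eta',\phi(u)-\phi(u')\rangle\le\frac A4\,\|y(\eta,u)-y(\eta',u')\|^2 .$$
*If the features are in convex position, as in Lemma 6, then $y$ can be chosen with values on the boundaries of these balls.*

*Proof.* The point $\eta/A+\phi(u)$ lies in one of $C^k$ fixed balls of radius $2$. Select the first such ball. In general, take this point as $y(\eta,u)$.

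In convex position, each $u$ has a unit vector $\nu_u$ with $\langle\nu_u,\phi(u)-\phi(v)\rangle\ge0$ for all $v$. In that case take $y(\eta,u)=\eta/A+\phi(u)+s\nu_u$, where $s\ge0$ is the largest value that keeps the point in the selected ball.

For two arguments, put $a=(\eta-\eta')/A+s\nu_u-s'\nu_{u'}$ and $b=\phi(u)-\phi(u')$. In the general case, omit the terms involving $\nu$. The difference of the two images is $a+b$, and
$$\langle\eta-\eta',b\rangle/A\le\langle a,b\rangle\le\|a+b\|^2/4.\qquad∎$$

*Proof of Theorem 5.* Let $A=\alpha n$ and $t=\lceil\ln(1/\beta)/(4\epsilon)\rceil$. By (2), we have $2\le t\le n/2$ and $e^{\epsilon t}\le e\beta^{-1/4}$. Also $2A/t\le\Lambda$.

We first show that
$$\rho(u,v)\le2A/t\qquad\text{for all }u,v.\tag{4}$$
Otherwise the datasets $t\rho(\cdot,u)$ and $t\rho(\cdot,v)$ have disjoint sets of acceptable outputs. Then (1) gives $1-\beta\le2e\beta^{3/4}$, which is false. In particular $A\ge1$, so the lemmas apply. Given $V$, take $V',E,\ell,V'',w^*$ and $y$ from them, with $y$ valued in spheres.

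*Winning by a margin.* For each $u$ define
$$\mathcal R_u=\{\eta:\ f_\eta(u)\ge f_\eta(v)+t\rho(u,v)\text{ for all }v\}.$$
These sets are pairwise disjoint. On the dataset $\ell+t\rho(\cdot,u)$, the algorithm outputs $u$ whenever $w^*=u$. On the dataset $\ell-t\rho(\cdot,u)$, it outputs $u$ only if $\eta\in\mathcal R_u$. So (1) gives
$$\Pr[w^*=u]\le e\beta^{-1/4}\big(\Pr[\eta\in\mathcal R_u]+\delta/\epsilon\big).$$

Sum this over all $u$ for which $\mathcal R_u$ misses $E$. By disjointness and (2), the total is at most
$$e\beta^{-1/4}\big(5(k+1)\beta+\beta\big)\le1/4 .$$
Hence the parameters $u\in V''$ for which $\mathcal R_u$ meets $E$ carry at least half of the law of $w^*$. There are therefore at least $|V'|/4$ of them.

*The encoding.* For each of these parameters choose $\eta_u\in\mathcal R_u\cap E$, and put $y_u=y(\eta_u,u)$. Add the inequalities that define $\mathcal R_u$ and $\mathcal R_v$. The terms $z$ and $\ell$ cancel, and Lemma 9 gives
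$$2t\rho(u,v)\le\langle\eta_u-\eta_v,\phi(u)-\phi(v)\rangle\le\frac A4\|y_u-y_v\|^2 .$$

By the pigeonhole principle, there is a set $U$ with $|U|\ge C^{-k}|V|$ whose points $y_u$ lie on one closed hemisphere of radius $2$. Rescaling followed by stereographic projection maps this hemisphere onto $B^m$, with a $4$-Lipschitz inverse. Let $\psi(u)$ be the image of $y_u$. Then $\rho(u,v)\le(2A/t)\|\psi(u)-\psi(v)\|^2$, which proves part 1.

*The whole domain.* Apply part 1 repeatedly to the parameters not yet encoded. This partitions $\mathcal W$ into $I\le C^k\ln2N$ sets $U_i$, with encodings $\psi_i$ of cost at most $\Lambda$. Let $s=I^{-1/m}$. By a volume argument, $B^m$ contains points $a_1,\dots,a_I$ at mutual distances at least $s$. Define
$$\psi(u)=\tfrac12a_i+\tfrac s8\psi_i(u)\qquad\text{for }u\in U_i.$$
Pairs within one set have cost at most $64\Lambda/s^2$. Pairs in different sets are mapped at least $s/4$ apart, so by (4) they have cost at most $16\Lambda/s^2$. Finally, $s^{-2}\le C(\ln2N)^{2/m}$ because $k\le2m$. ∎

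## 5 Lower bounds for Lipschitz functions

It remains to bound the encoding cost of a large subset of a net. At $m=2d$, a volume comparison at any one scale gives only a constant. The next lemma shows that the contributions of different scales to $\sqrt\Lambda$ add up.

**Lemma 10.** *For each $a\in(0,1]$ there is $c_a>0$ such that the following holds, with $G=D=1$. Let $\tau\le c_a$ and $d\le m\le3d$, and let $U\subset B^d$ be $\tau$-separated with $|U|\ge(a/\tau)^d$. Then*
$$\Lambda_m(U)\ge c_a\,Q\,(1+H^2/d).$$

*Proof.* Let $\psi$ attain $\Lambda=\Lambda_m(U)$.

*One scale.* By a volume comparison, $U$ has diameter at least $(a-\tau)/2\ge a/4$. So $\Lambda\ge a/16\ge\tau$. The images of $U$ are $\sqrt{\tau/\Lambda}$-separated in $B^m$, so $|U|\le(3\sqrt{\Lambda/\tau})^m$. This gives $\Lambda\ge a^2\tau^{1-2d/m}/9$. Together these bounds show that $\Lambda\ge c_aQ$.

*An upper bound on interfaces.* Let $\Omega\subset\mathbb R^m$ be a ball of volume $1$, and let $P$ be its surface area. Apply Fact C to the points $\psi(u)$. This divides $\Omega$ into convex cells $\Omega_u$ of volume $1/|U|$.

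Let $\mu_{uv}$ be the $(m-1)$-dimensional volume of $\Omega_u\cap\Omega_v$. On this interface, the outer normal of $\Omega_u$ points in the direction $\psi(v)-\psi(u)$. The constant vector field $\psi(u)$ has zero flux through $\partial\Omega_u$. Sum this identity over $u$. The total flux through $\partial\Omega$ is at most $P$, so
$$\sum_{\{u,v\}}\mu_{uv}\|\psi(u)-\psi(v)\|\le P.\tag{5}$$

*A lower bound at each scale.* Fix $r\in[\tau,a/16]$. Partition $\mathbb R^d$ by a uniformly shifted grid of cubes of diameter $r$. Merge the cells $\Omega_u$ whose labels $u$ fall in the same cube. A cube holds at most $(2r/\tau)^d$ points of $U$, so each merged region has volume at most $(2r/a)^d$.

By the isoperimetric inequality, a merged region of volume $\omega$ has surface area at least $P\omega^{1-1/m}\ge P\omega(2r/a)^{-d/m}$. The volumes sum to $1$, so
$$P+2\sum_{\{u,v\}\text{ in different cubes}}\mu_{uv}\ \ge\ P\,(2r/a)^{-d/m}.$$
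The right side is at least $2P$. Hence the sum on the left is at least $\frac P4(2r/a)^{-d/m}\ge\frac{aP}8r^{-d/m}$.

The grid separates $u$ from $v$ with probability at most $\min\{1,d\|u-v\|/r\}$. Taking expectations and multiplying by $\sqrt r$ gives
$$\sum_{\{u,v\}}\mu_{uv}\min\Big\{\sqrt r,\ \frac{d\|u-v\|}{\sqrt r}\Big\}\ \ge\ \frac{aP}8\,r^{1/2-d/m}.\tag{6}$$

*Summing over scales.* For every $x>0$ we have $\sum_{j\in\mathbb Z}\min\{2^{-j},2^jx\}\le4\sqrt x$. Sum (6) over all $r=4^{-j}$ in $[\tau,a/16]$. Then use $\sqrt{\|u-v\|}\le\sqrt\Lambda\,\|\psi(u)-\psi(v)\|$ and (5):
$$\frac{aP}8\sum_rr^{1/2-d/m}\le4\sum_{\{u,v\}}\mu_{uv}\sqrt{d\|u-v\|}\le4P\sqrt{d\Lambda}.$$
The series on the left has at least $c_a\ln(1/\tau)$ terms, and its largest term is at least $c_a\sqrt Q$. Consecutive terms differ by a factor of at most $4^{|1-m/(2d)|}$. So the series is at least $c_aH\sqrt Q$, and $\Lambda\ge c_aQH^2/d$. ∎

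**Theorem 11.** *Let $\mathcal W$ be a $\tau$-net, let $d+1\le k\le3d+1$, and assume (2). Let $\alpha^*$ be the infimum of the $\alpha$ for which some $(\epsilon,\delta)$-DP rank-$k$ algorithm is an $(\alpha,\beta)$-minimizer. Then*
$$c\min\Big\{G\tau,\ \ GD\,Q\Big(1+\frac{H^2}d\Big)\frac{\ln(1/\beta)}{\epsilon n}\Big\}\ \le\ \alpha^*\ \le\ C\,GD\,QH^2\,\frac{k+\ln(1/\beta)}{\epsilon n}.$$

*Proof.* The upper bound combines Theorems 1 and 4. For the lower bound, suppose that $\alpha\le G\tau/100$ is attained. Part 1 of Theorem 5, with $V=\mathcal W$, gives a set $U$ with
$$|U|\ge C^{-k}(D/\tau)^d\qquad\text{and}\qquad\Lambda_m(U)\le8\epsilon\alpha n/\ln(1/\beta).$$
Since $k\le4d$, Lemma 10 applies after rescaling, with $a=C^{-4}$. ∎

If $k\ne2d+1$, then $H\le2d$. If $k=2d+1$, then $Q=1$ and $H=\ln(D/\tau)$. For $k>3d+1$, the upper bound for rank $3d+1$ still applies, and (4) gives $\alpha^*\ge cGD\ln(1/\beta)/(\epsilon n)$. (The proof of (4) does not use the bound on $\alpha$.) This proves the table in the introduction.

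When $\beta\le e^{-k}$ and $n$ is large, the two bounds of Theorem 11 differ by a factor $O(\min\{H^2,d\})$. We do not determine the exact dependence on $d$ near $k=2d+1$.

### 5.1 Larger values of $\delta$ and $\beta$

The polynomial lower bounds persist under much weaker requirements. The proof is in Appendix C.

**Theorem 12.** *Let $\delta\le\epsilon/100$, $\beta\le c/k$, $n\ge Ck/\epsilon$ and $N\ge C^k$. If an $(\epsilon,\delta)$-DP rank-$k$ algorithm is an $(\alpha,\beta)$-minimizer, then*
$$\alpha\ge c\,\gamma\min\Big\{1,\ \frac{kN^{2/q}}{\epsilon n}\Big\}$$
*with $q=k$. If its features are in convex position, the bound holds with $q=k-1$.*

On a net, the exponent of $D/\tau$ is therefore at least $2d/k-1$ throughout this range of $\delta$. We do not claim the $\log^2$ lower bound in this range.

The features of OPDisc are distinct points of a sphere, so they are in convex position. With any noise distribution, its error on a net is thus at least $c\min\{G\tau,\ dGD^2/(\tau\epsilon n)\}$. The proof of Theorem 1, with $\psi(w)=w/D$ and $\Lambda=GD^2/\tau$, attains the second term at $\beta=c/k$.

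## Appendix A. Missing Proofs in Section 3

**Proof of Lemma 2.** Tile $\mathbb R^d$ with cubes of diameter $1$. The tiles that meet $B^d$ lie in $2B^d$, so by volume there are at most $9^d$ of them. Choose $h$ with $\tau/2\le2^{-h}<\tau$, and split each of these tiles into $2^{hd}$ equal cells. A cell holds at most one point of $\mathcal W$.

Number the cells of each tile along the Hilbert curve [But69]. In this order consecutive cells touch, and each dyadic subcube occupies an interval. Concatenate the lists, leaving $2^{hd}$ numbers unused between tiles. This uses at most $2\cdot9^d(2/\tau)^d\le(36/\tau)^d$ numbers.

Let $\Delta=|\iota(u)-\iota(v)|\ge1$. If $u$ and $v$ are in different tiles, then $\Delta^{1/d}\ge2^h>1/\tau$, and the claim follows from $\|u-v\|\le2$. Otherwise, let $i\ge0$ be least with $2^{id}\ge\Delta$. The two points lie in equal or consecutive dyadic subcubes of diameter $2^{i-h}$. Hence $\|u-v\|\le2\cdot2^{i-h}\le4\tau\Delta^{1/d}$. ∎

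**Proof of Lemma 3.** Let $X$ be a maximal $3$-separated subset of $R\cdot B^m$. Then $|X|\ge(R/3)^m=2^mM$. A ball of radius $r\ge1$ holds at most $(1+2r/3)^m\le(2r)^m$ points of $X$.

Independently for each level $j\in\{0,\dots,J\}$, draw an infinite sequence of independent uniform centers from $3R\cdot B^m$. The *level-$j$ label* of $x\in X$ is the index of the first center within distance $2^j$ of it.

Call $x$ *safe* at level $j$ if the first center within distance $(1+\theta_j)2^j$ of $x$ is in fact within distance $(1-\theta_j)2^j$. In that case, every point within $\theta_j2^j$ of $x$ has the same level-$j$ label as $x$. The probability that $x$ is safe at all levels is
$$\prod_j\Big(\frac{1-\theta_j}{1+\theta_j}\Big)^m\ge\Big(1-2\sum_j\theta_j\Big)^m=2^{-m}.$$
So some outcome has $M$ points that are safe at all levels. Sort them lexicographically by their labels, from level $J$ down to level $0$.

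Distinct points have distinct labels at level $0$. Given $a\ne b$, let $j$ be the highest level at which the labels of $x_a$ and $x_b$ differ. Safety gives $\|x_a-x_b\|\ge\theta_j2^j$. All points listed from $x_a$ to $x_b$ share their labels above level $j$, so they lie in one ball of radius $2^{j+1}$. (For $j=J$ this holds because $R<2^{J+1}$.) There are at most $2^{(j+2)m}$ such points. ∎

## Appendix B. Missing Proofs in Section 4

**Proof of Lemma 6.** Suppose otherwise. By Carathéodory's theorem, $\phi(u)$ is a convex combination of $\phi(v_0),\dots,\phi(v_j)$, where $j\le k$ and all $v_i\ne u$. By (3), with probability at least $1/2$ all of $u,v_0,\dots,v_j$ are competitive. In that case the vector $(Z_\eta(v_i)-Z_\eta(v_0))_{i=1}^j$ lies in $[-2A,2A]^j$.

Divide this cube into at most $(21A)^k$ boxes of side at most $1/5$. There is then a set $F$ of noise vectors on which all these parameters are competitive and the vector stays in one box, with
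$$\Pr[\eta\in F]\ge\tfrac12(21A)^{-k}>n^{-k}.$$

Fix $\eta_0\in F$. For $w\in\{u,v_0,\dots,v_j\}$ put
$$\ell(w)=2A+Z_{\eta_0}(w)-\max Z_{\eta_0}+\tfrac12\mathbf 1[w=u],$$
and put $\ell=6A$ elsewhere. On $\{u,v_0,\dots,v_j\}$, up to a common constant,
$$Z_\eta(w)-\ell(w)=\langle\eta-\eta_0,\phi(w)\rangle-\tfrac12\mathbf 1[w=u].$$
The inner product at $u$ is a weighted average of those at the $v_i$. So on the dataset $\ell$, the output is never $u$.

Now add the single loss $-\mathbf 1[w=u]$, and let $\eta\in F$. The inner products at the $v_i$ differ from each other by at most $2/5$, so $u$ strictly beats every $v_i$. Also, $u$ is competitive and has total loss at most $2A$, so it strictly beats every parameter of loss $6A$. One entry has raised the probability of $u$ from $0$ to more than $n^{-k}$, which contradicts privacy. ∎

**Proof of Lemma 7.** Call $\eta$ *typical* if at most a $\frac1{4(k+1)}$ fraction of $V$ fails to be competitive at $\eta$. The typical vectors form a closed set. By (3) and Markov's inequality, its probability is at least $1-4(k+1)\beta$. Let $E$ be its intersection with a ball large enough to lose at most $\beta$ more.

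Let $T$ be the convex hull of $E$. Each point of $T$ is a convex combination of $k+1$ typical vectors, and a parameter that is competitive at all of them is competitive at the combination. So at every point of $T$, at least $3/4$ of $V$ is competitive.

Let $\bar\eta$ be the centroid of $T$ within its affine hull, and let $V_0\subseteq V$ be the set of parameters competitive at $\bar\eta$. Put $S=(T-\bar\eta)\cap(\bar\eta-T)$.

Take a maximal family of disjoint translates of $S/2$ centered in $T$. They lie in $\bar\eta+\frac32(T-\bar\eta)$, so by Fact A there are at most $6^k$ of them. By maximality, the corresponding translates of $S$ cover $T$.

Let $x\in S$. Some $v\in V$ is competitive at both $\bar\eta+x$ and $\bar\eta-x$. For every $u\in V_0$ we then have
$$Z_{\bar\eta\pm x}(u)-Z_{\bar\eta\pm x}(v)\le2A,\qquad Z_{\bar\eta}(u)-Z_{\bar\eta}(v)\ge-2A.$$
Subtracting gives $|\langle x,\phi(u)-\phi(v)\rangle|\le4A$. Fix $u_0\in V_0$. It follows that $|\langle x,\phi(u)-\phi(u_0)\rangle|\le8A$ for all $x\in S$ and $u\in V_0$.

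Let $K$ be the Minkowski sum of $S$ and a sufficiently small centered ball. Then $K$ is a symmetric convex body, and $\phi(V_0)\subseteq\phi(u_0)+9A\,K^\circ$. Choose coordinates in which the ellipsoid of Fact B is $A\cdot B^k$. Then $E$ is covered by $C^k$ balls of radius $A$. Also $\phi(V_0)$ is covered by $C^k$ balls of radius $9$, and hence, for a larger $C$, by $C^k$ unit balls.

Choose the unit ball that contains the features of the most parameters in $V_0$, and let $V'$ be the set of these parameters. Finally, translate $\phi$ so that this ball is centered at the origin. ∎

**Proof of Lemma 8.** Draw $\xi$ uniformly from $[0,1/2]^{\mathcal W}$, independently of $\eta$. For $\ell\in\mathbb R^{V'}$, extended by the value $4A$ outside $V'$, let $w^*$ maximize $Z_\eta+\xi-\ell$. This gives the first property. The maximizer is almost surely unique, so the continuous function
$$\Phi(\ell)=\mathbb E\big[\max(Z_\eta+\xi-\ell)-\max(Z_\eta+\xi)\big]+\frac2{|V'|}\sum_{u\in V'}\ell(u)$$
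has partial derivatives $2/|V'|-\Pr[w^*=u]$, by dominated convergence.

Let $\ell$ minimize $\Phi$ over $[0,4A]^{V'}$, and let $V''=\{u\in V':\ell(u)<4A\}$. By optimality, $\Pr[w^*=u]\le2/|V'|$ for $u\in V''$. Likewise, $\Pr[w^*=u]\ge2/|V'|$ for each $u\in V'$ with $\ell(u)>0$.

The last inequality cannot hold on all of $V'$, so $\ell(u_0)=0$ for some $u_0$. Whenever $u_0$ is competitive, $\ell(w^*)\le2A+1/2<4A$, and so $w^*\in V''$. By (3), this has probability at least $1-\beta$. ∎

## Appendix C. Missing Proofs in Section 5

**Proof of Theorem 12.** Rescale so that $\gamma=1$, and assume $\alpha\le1/100$. Let $b=\lceil1/\epsilon\rceil$, $t=bk$ and $A=\max\{\alpha n,t\}$. Then $1\le A\le n/100$. We will show that for an absolute constant $C_1$,
$$N\le C_1^k(A/t)^{q/2}.\tag{7}$$
When $N>C_1^k$, this forces $A=\alpha n$ and $\alpha n\ge tN^{2/q}/C_1^4$, as required.

Apply Lemmas 7–9 with $V=\mathcal W$. The balls or spheres that contain the range of $y$ can be partitioned into $I\le C^k(A/t)^{q/2}$ Borel cells of diameter at most $\sqrt{t/A}$. Say that $u\in V''$ *visits* a cell if the cell contains $y(\eta',u)$ for some $\eta'\in E$ with $f_{\eta'}(u)\ge\max f_{\eta'}-1/2$.

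Let $K_0=5\cdot100^{2k}$, and suppose that (7) fails for a sufficiently large $C_1$. With probability at least $0.99$, we have $\eta\in E$ and $w^*\in V''$. In that case $w^*$ visits the cell containing $y(\eta,w^*)$. The cells with fewer than $K_0$ visitors account for probability at most $2K_0I/|V'|\le0.01$. So with probability at least $0.98$, the point $y(\eta,w^*)$ is defined and its cell has at least $K_0$ visitors.

For each such visitor $u$, with witness $\eta'$, Lemma 9 gives
$$\big(f_\eta(w^*)-f_\eta(u)\big)+\big(f_{\eta'}(u)-f_{\eta'}(w^*)\big)=\langle\eta-\eta',\phi(w^*)-\phi(u)\rangle\le t/4 .$$
Hence $f_\eta(u)\ge\max f_\eta-1-t/4\ge\max f_\eta-t$.

Now draw independent sets $S_1,\dots,S_{2k}\subseteq\mathcal W$, each containing every parameter independently with probability $1/100$. Run the algorithm on $\ell$ plus $b$ copies of each loss $\mathbf 1[w\notin S_i]$. With probability at least $0.98-e^{-5}$, some $u$ with $f_\eta(u)\ge\max f_\eta-t$ lies in every $S_i$. The output $\hat w$ then misses at most $t/b=k$ of the $2k$ sets. So $\Pr[\hat w\in S_i]\ge0.48$ for some $i$.

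If the $b$ losses for this $i$ are replaced by zero, the output is independent of $S_i$. By (1),
$$\Pr[\hat w\in S_i]\le e^2\big(1/100+\delta/\epsilon\big)<0.15 .$$
This contradiction proves (7). ∎
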